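# Existence and Iterative Approximation for a System of Generalized Variational-like Inclusions: A Short Proof under Graph Convergence along the Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Bhat and Zahoor for a system of generalized variational-like inclusions in a real 2-uniformly smooth Banach space, with their constants unchanged. Graph convergence is taken along the iterates, as their proof requires. Some such reading is necessary: we show that graph convergence of the two-variable operators alone is not enough. The proof rests on two inequalities for asymptotic radii. When the operators do not depend on their second variable, it also produces the solution. We further prove their existence theorem in a few lines, by showing that its hypotheses force the space to be $\{0\}$, and we give a replacement under a smallness condition that can be satisfied.

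*2010 Mathematics Subject Classification.* 47H09, 47J20, 49J40.

*Keywords.* Variational-like inclusions, $(H,\varphi)$-$\eta$-monotone operator, Graph convergence, Asymptotic radius, Semi-inner product spaces.

## 1. Introduction

Resolvent operators turn variational inclusions into fixed point equations, and so lead to iterative algorithms. Fang and Huang [4] developed this method for $H$-monotone operators, Luo and Huang [8] for $(H,\varphi)$-$\eta$-monotone operators, and Sahu et al. [11] in semi-inner product spaces.

In 2017, Bhat and Zahoor [2] applied it to a system of two inclusions. They stated an existence theorem [2, Theorem 3.2] and a strong convergence theorem for a perturbed Mann-type algorithm [2, Theorem 4.2]. The convergence proof starts from a solution, carries two error sequences through a chain of estimates, and ends with a recursion lemma of Liu [6]. Related problems were later treated by Shafi and Mishra [12] and by Gupta and Rathour [5].

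In this paper, we replace the distance to a solution by the asymptotic radius, a notion that goes back to Edelstein [3]. The radii of the two sequences of iterates satisfy two linear inequalities whose only non-negative solution is zero. This gives convergence and identifies the limit in one step. It needs no prior existence theorem, no tracking of errors and no appeal to Liu's lemma. The only results we quote are Xu's inequality and the Banach contraction principle.

Two points about the statements in [2] need care.

First, the hypotheses of the existence theorem hold only in the zero space (Theorem 3.1). That theorem is therefore true, but it cannot supply the solution from which the convergence proof starts. Saeidi [10] made observations in a similar spirit about the apparent generality of results on relaxed cocoercive mappings.

Second, the convergence theorem assumes graph convergence of operators of two variables, while [2] defines this notion for one variable only. We prove the theorem in the one-variable case, existence included. We also prove it in the sense used by the proof in [2], namely graph convergence along the iterates at a given solution (Theorem 4.2). If only convergence of the two-variable graphs is assumed, the assertion is false (Example 4.4). Theorem 4.5 gives sufficient conditions for the two-variable case that mention neither the iterates nor a solution.

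## 2. Preliminaries and Basic Results

Throughout, $X$ is a real 2-uniformly smooth Banach space and $[\cdot,\cdot]$ is its semi-inner product (Lumer [7]). Thus $[\cdot,v]$ is linear, $[v,v]=\|v\|^2$ and $|[u,v]|\le\|u\|\|v\|$. By Xu [13], there is a constant $c>0$, the constant of smoothness, such that
$$\|u+v\|^2\le\|u\|^2+2[v,u]+c\|v\|^2,\qquad u,v\in X. \tag{2.1}$$

**Definition 2.1.** (See [2,8,11].) A mapping $\eta:X\times X\to X$ is *$\tau$-Lipschitz* if $\|\eta(u,v)\|\le\tau\|u-v\|$ for all $u,v$. A mapping $T:X\to X$ is

(i) *$q$-strongly monotone* if $[Tu-Tv,u-v]\ge q\|u-v\|^2$ for all $u,v$;

(ii) *$\gamma$-strongly $\eta$-monotone* if $[Tu-Tv,\eta(u,v)]\ge\gamma\|u-v\|^2$ for all $u,v$;

(iii) *$\lambda$-cocoercive* if $[Tu-Tv,u-v]\ge\lambda\|Tu-Tv\|^2$ for all $u,v$.

All these constants are positive. A $\lambda$-cocoercive mapping is $\lambda^{-1}$-Lipschitz.

**Definition 2.2.** (See [2,8,11].) Let $H,\varphi:X\to X$. An operator $B:X\to2^X$ is *$(H,\varphi)$-$\eta$-monotone* if $(H+\varphi\circ B)(X)=X$ and
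$$[p-p',\eta(u,u')]\ge0\quad\text{whenever } p\in\varphi(Bu),\ p'\in\varphi(Bu').$$
We write $B_n\xrightarrow{G}B$ if every point of the graph of $B$ is the limit of a sequence $(u_n,p_n)$ with $p_n\in B_nu_n$.

The next two lemmas are standard; compare [1,2,4]. We include their proofs.

**Lemma 2.3.** *Let $g:X\to X$ be $\beta$-Lipschitz and $q$-strongly monotone. Then, for $\sigma>0$,*
$$\|(I-\sigma g)u-(I-\sigma g)v\|^2\le(1-2\sigma q+c\sigma^2\beta^2)\|u-v\|^2.$$
*Moreover, $g$ is bijective and $g^{-1}$ is $q^{-1}$-Lipschitz.*

*Proof.* The estimate follows from (2.1). For small $\sigma$ it makes $u\mapsto u-\sigma(gu-w)$ a contraction, so $g$ is onto. Strong monotonicity gives $q\|u-v\|\le\|gu-gv\|$. □

**Lemma 2.4.** *Let $\eta$ be $\tau$-Lipschitz, and let $H$ be $\delta$-Lipschitz and $\gamma$-strongly $\eta$-monotone. Let $B,B_n$ be $(H,\varphi)$-$\eta$-monotone. For $\rho>0$ put*
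$$J=(H+\rho\,\varphi\circ B)^{-1},\qquad J_n=(H+\rho\,\varphi\circ B_n)^{-1},\qquad L=\tau/\gamma.$$
*These resolvents are single-valued and $L$-Lipschitz. If $\varphi\circ B_n\xrightarrow{G}\varphi\circ B$, then for every $w\in X$ and every sequence $\{w_n\}$,*
$$\|J_nw_n-Jw\|\le L\|w_n-w\|+o(1). \tag{2.2}$$

*Proof.* Let $w=Hu+\rho p$ and $w'=Hu'+\rho p'$, where $p\in\varphi(Bu)$ and $p'\in\varphi(Bu')$. Then
$$\gamma\|u-u'\|^2\le[w-w',\eta(u,u')]\le\tau\|w-w'\|\|u-u'\|,$$
which proves the first claim. Next choose $(u_n,p_n)\to(u,p)$ with $p_n\in\varphi(B_nu_n)$. Then $Hu_n+\rho p_n\to w$ and $J_n(Hu_n+\rho p_n)=u_n\to Jw$. Since $J_n$ is $L$-Lipschitz, (2.2) follows. □

**Remark 2.5.** In [2] the resolvents are taken to be defined on all of $X$. This is automatic, by the usual argument for $m$-accretive operators. It holds for $\rho=1$ by definition. Suppose it holds for $\rho$, and let $\sigma>0$ satisfy $|1-\sigma|L\delta<1$. The fixed point of the contraction $u\mapsto J(\sigma w+(1-\sigma)Hu)$ satisfies $w\in Hu+(\rho/\sigma)\varphi(Bu)$. So it holds for $\rho/\sigma$, and finitely many such steps reach any positive number.

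The following lemma contains the whole convergence argument. Its condition on $a,b,d,e$ is the familiar one from Perov's fixed point theorem [9].

**Lemma 2.6.** *Let $\{x_n\},\{y_n\},\{t_n\}$ be sequences in $X$ with $x_{n+1}=(1-\alpha_n)x_n+\alpha_nt_n$, where $\alpha_n\in[0,1]$ and $\sum\alpha_n=\infty$. Let $a,b,d,e\ge0$ satisfy*
$$e<1,\qquad k:=a+\frac{bd}{1-e}<1. \tag{2.3}$$
*Suppose that $P,Q:X\times X\to X$ satisfy, for each fixed $(x,y)$,*
$$\begin{aligned}\|t_n-P(x,y)\|&\le a\|x_n-x\|+b\|y_n-y\|+o(1),\\ \|y_n-Q(x,y)\|&\le d\|x_n-x\|+e\|y_n-y\|+o(1).\end{aligned} \tag{2.4}$$
*Then the mapping $(P,Q)$ has exactly one fixed point, and $(x_n,y_n)$ converges to it.*

*Proof.* Using (2.4) at any one pair, we find a constant $C$ with
$$\|y_n\|\le\frac d{1-e}\|x_n\|+C,\qquad\|t_n\|\le k\|x_n\|+C.$$
By induction, $\|x_n\|\le\max\{\|x_0\|,C/(1-k)\}$. Hence
$$R(x)=\limsup_n\|x_n-x\|,\qquad S(y)=\limsup_n\|y_n-y\|$$
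are finite.

If $\|t_n-z\|\le r$ for all $n\ge m$, then $\|x_{n+1}-z\|-r\le(1-\alpha_n)(\|x_n-z\|-r)$ for these $n$. Since $\prod_{n\ge m}(1-\alpha_n)=0$, we get $R(z)\le r$. Thus (2.4) gives
$$R(P(x,y))\le aR(x)+bS(y),\qquad S(Q(x,y))\le dR(x)+eS(y). \tag{2.5}$$
The asymptotic radii $\xi=\inf R$ and $\nu=\inf S$ therefore satisfy
$$\xi\le a\xi+b\nu,\qquad\nu\le d\xi+e\nu. \tag{2.6}$$
This yields $\xi\le k\xi$, so $\xi=\nu=0$. Since $\limsup_{m,n}\|x_m-x_n\|\le2R(x)$ for every $x$, the sequence $\{x_n\}$ is Cauchy, and likewise $\{y_n\}$.

At the limit $(x,y)$ the right-hand sides of (2.5) vanish, so $P(x,y)=x$ and $Q(x,y)=y$. Conversely, at any fixed point the numbers $R(x),S(y)$ satisfy (2.6). They therefore vanish, and that point is the limit. □

## 3. Formulation of the Problem and Existence of Solution

From now on we make the following assumptions for $i\in\{1,2\}$. They are common to both theorems of [2].

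- $N_i:X\to X$ is $r_i$-Lipschitz, and $F_i:X\times X\to X$ is single-valued.
- $g_i:X\to X$ is $\beta_i$-Lipschitz and $q_i$-strongly monotone.
- $\eta_i$ is $\tau_i$-Lipschitz, and $H_i:X\to X$ is $\delta_i$-Lipschitz and $\gamma_i$-strongly $\eta_i$-monotone.
- $\varphi_i:X\to X$ is additive and $\theta_i$-Lipschitz, with kernel $\{0\}$.
- $M_i:X\times X\to2^X$ is such that every $M_i(\cdot,z)$ is $(H_i,\varphi_i)$-$\eta_i$-monotone.

The system of generalized variational-like inclusions (SGVLI) asks for $(x,y)\in X\times X$ with
$$\begin{cases}0\in N_1(g_1x-F_1(x,y))+M_1(g_1x,x),\\ 0\in N_2(g_2y-F_2(x,y))+M_2(g_2y,y).\end{cases} \tag{3.1}$$

Fix $\rho_1,\rho_2>0$ and write
$$J_i^z=(H_i+\rho_i\varphi_i\circ M_i(\cdot,z))^{-1},\qquad L_i=\frac{\tau_i}{\gamma_i},\qquad\kappa_i=\sqrt{1-2q_i+c\beta_i^2},$$
$$\begin{aligned}A_1(x,y)&=H_1g_1x-\rho_1\varphi_1N_1(g_1x-F_1(x,y)),\\ A_2(x,y)&=H_2g_2y-\rho_2\varphi_2N_2(g_2y-F_2(x,y)).\end{aligned}$$
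Wherever $\kappa_i$ occurs, its radicand is assumed non-negative; [2] assumes it positive. By Lemma 2.3, $I-g_i$ is $\kappa_i$-Lipschitz.

Since $\varphi_i$ is additive with trivial kernel,
$$u=J_i^z(H_iu-\rho_i\varphi_iv)\iff0\in\varphi_i\big(v+M_i(u,z)\big)\iff0\in v+M_i(u,z). \tag{3.2}$$

We first settle [2, Theorem 3.2].

**Theorem 3.1.** *Let $F_i$ be $\zeta_i$-Lipschitz in its $i$-th argument, and let $\|J_i^zw-J_i^{z'}w\|\le s_i\|z-z'\|$ for all $z,z',w$, where $s_i>0$. If*
$$\kappa_i+L_i\big(\rho_i\theta_ir_i(\beta_i+\zeta_i)+\delta_i\beta_i\big)+s_i<1,\qquad i=1,2, \tag{3.3}$$
*then SGVLI (3.1) has a solution. In fact $X=\{0\}$.*

*Proof.* Suppose that $X\ne\{0\}$. For $u\ne v$ we have
$$\gamma_1\|u-v\|^2\le[H_1u-H_1v,\eta_1(u,v)]\le\delta_1\tau_1\|u-v\|^2,$$
so $L_1\delta_1\ge1$. From $I=(I-g_1)+g_1$ we get $1\le\kappa_1+\beta_1$. Hence $\kappa_1+L_1\delta_1\beta_1\ge1$, contrary to (3.3).

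So $X=\{0\}$. The range condition makes each $M_i(0,0)$ non-empty, and $(0,0)$ solves (3.1). □

## 4. Iterative Algorithm and Convergence Criteria

Let $M_i^n:X\times X\to2^X$ be such that every $M_i^n(\cdot,z)$ is $(H_i,\varphi_i)$-$\eta_i$-monotone. Put $J_{i,n}^z=(H_i+\rho_i\varphi_i\circ M_i^n(\cdot,z))^{-1}$.

**Iterative Algorithm 4.1.** (Bhat and Zahoor [2].) *Let $\alpha_n\in[0,1]$ with $\sum\alpha_n=\infty$. Take sequences $\{x_n\},\{y_n\}$ satisfying*
$$\begin{aligned}x_{n+1}&=(1-\alpha_n)x_n+\alpha_nt_n,\qquad t_n=x_n-g_1x_n+J_{1,n}^{x_n}A_1(x_n,y_n),\\ g_2y_n&=J_{2,n}^{y_n}A_2(x_n,y_n).\end{aligned}$$

We say that *graph convergence along the iterates* holds at $(x^*,y^*)$ if
$$\varphi_1\circ M_1^n(\cdot,x_n)\xrightarrow{G}\varphi_1\circ M_1(\cdot,x^*),\qquad\varphi_2\circ M_2^n(\cdot,y_n)\xrightarrow{G}\varphi_2\circ M_2(\cdot,y^*). \tag{G}$$
This is the form in which graph convergence appears in [2, Lemma 2.17]. If $M_i^n$ and $M_i$ do not depend on the second variable, then $M_i^n\xrightarrow{G}M_i$ implies (G) at every pair, because $\varphi_i$ is continuous.

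We now come to the main theorem.

**Theorem 4.2.** *Let $\{x_n\},\{y_n\}$ satisfy Iterative Algorithm 4.1. Let $F_1$ be $\zeta_1'$-Lipschitz in its second argument and $F_2$ be $\zeta_2'$-Lipschitz in its first. For every $n$, let $A_1(\cdot,y_n)$ be $\lambda_1$-cocoercive and $A_2(x_n,\cdot)$ be $\lambda_2$-cocoercive. Put $\mu_i=\rho_i\theta_ir_i\zeta_i'$ and assume*
$$q_2\gamma_2\lambda_2>\tau_2,\qquad\kappa_1+\frac{\tau_1}{\gamma_1}\left(\frac1{\lambda_1}+\frac{\tau_2\lambda_2\mu_1\mu_2}{q_2\gamma_2\lambda_2-\tau_2}\right)<1. \tag{4.1}$$
*If (G) holds at some pair $(x^*,y^*)$, then the system*
$$\begin{cases}0\in N_1(g_1x-F_1(x,y))+M_1(g_1x,x^*),\\ 0\in N_2(g_2y-F_2(x,y))+M_2(g_2y,y^*)\end{cases} \tag{4.2}$$
*has exactly one solution, and $(x_n,y_n)$ converges strongly to it. In particular, $(x_n,y_n)$ converges strongly to a solution of SGVLI (3.1) in each of the following cases:*

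*(i) (G) holds at some solution of (3.1);*

*(ii) (G) holds at every pair, as it does when the operators do not depend on the second variable and $M_i^n\xrightarrow{G}M_i$. Here no solution is assumed to exist.*

*Proof.* Passing through $(x,y_n)$ and $(x_n,y)$ respectively, we have for all $x,y$
$$\begin{aligned}\|A_1(x_n,y_n)-A_1(x,y)\|&\le\lambda_1^{-1}\|x_n-x\|+\mu_1\|y_n-y\|,\\ \|A_2(x_n,y_n)-A_2(x,y)\|&\le\mu_2\|x_n-x\|+\lambda_2^{-1}\|y_n-y\|.\end{aligned} \tag{4.3}$$
Define
$$P(x,y)=x-g_1x+J_1^{x^*}A_1(x,y),\qquad Q(x,y)=g_2^{-1}J_2^{y^*}A_2(x,y).$$
Recall that $I-g_1$ is $\kappa_1$-Lipschitz and $g_2^{-1}$ is $q_2^{-1}$-Lipschitz. So (G), (2.2) and (4.3) give (2.4) with
$$a=\kappa_1+\frac{L_1}{\lambda_1},\qquad b=L_1\mu_1,\qquad d=\frac{L_2\mu_2}{q_2},\qquad e=\frac{L_2}{q_2\lambda_2}. \tag{4.4}$$
For these constants, (2.3) is exactly (4.1). By (3.2), the fixed points of $(P,Q)$ are the solutions of (4.2). Lemma 2.6 now proves the first assertion.

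In case (i), the solution $(x^*,y^*)$ of (3.1) also solves (4.2), so it is the limit. In case (ii), apply the first assertion again with $(x^*,y^*)$ equal to the limit. That pair then solves (4.2), and hence (3.1). □

**Remark 4.3.** Condition (4.1) is condition (4.1) of [2] without its positivity requirements, which we do not need. Case (i) is the setting of the proof in [2]. That proof fixes a solution $(x,y)$ and uses the convergence to zero of
$$f_n=\|(J_{1,n}^{x_n}-J_1^x)A_1(x,y)\|,\qquad h_n=\|(J_{2,n}^{y_n}-J_2^y)A_2(x,y)\|.$$
These two facts also suffice for our argument. With $(x^*,y^*)=(x,y)$, they give (2.4) at the fixed point $(x,y)$. The proof of Lemma 2.6 uses nothing more to obtain boundedness and $R(x)=S(y)=0$.

The next example shows that (G) cannot be replaced by graph convergence of the two-variable operators, or by graph convergence for each fixed second argument.

**Example 4.4.** Let $X=\mathbb R$, so that $c=1$. Take
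$$H_i=g_i=\varphi_i=I,\qquad\eta_i(u,v)=u-v,\qquad N_i=\tfrac12I,\qquad F_i=0,\qquad\rho_i=1.$$
For a function $m:\mathbb R\to\mathbb R$, let
$$M_1^n(u,z)=M_1(u,z)=\{m(z)\},\qquad M_2^n(u,z)=M_2(u,z)=\{0\}.$$
These sequences are constant, so they converge in both of the senses just named. We have $A_1(x,y)=x/2$, $A_2(x,y)=y/2$ and $J_1^zw=w-m(z)$. Admissible constants are
$$q_i=\tau_i=\gamma_i=\delta_i=\theta_i=1,\quad\beta_i^2=1.01,\quad r_i=\tfrac12,\quad\zeta_i'=0.1,\quad\lambda_i=2.$$
Condition (4.1) reads $2>1$ and $0.605<1$. Thus every hypothesis of Theorem 4.2 other than (G) holds, whatever $m$ is.

System (3.1) is $x/2+m(x)=0$, $y=0$. With $\alpha_n=1$, the algorithm is $x_{n+1}=x_n/2-m(x_n)$, $y_n=0$.

- If $m(z)=1-z/2$, there is no solution.
- If $m(z)=3z/2$, the only solution is $(0,0)$, but $x_n=(-1)^nx_0$ diverges for $x_0\ne0$.

The dependence on the second variable must therefore be controlled. A Lipschitz condition is enough.

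**Theorem 4.5.** *Let $F_1,F_2$ be as in Theorem 4.2. For all $x,y$, let $A_1(\cdot,y)$ be $\lambda_1^{-1}$-Lipschitz and $A_2(x,\cdot)$ be $\lambda_2^{-1}$-Lipschitz. Suppose that $M_i^n(\cdot,z)\xrightarrow{G}M_i(\cdot,z)$ for each $z$, and that there are $s_i\ge0$ with*
$$\|J_{i,n}^zw-J_{i,n}^{z'}w\|\le s_i\|z-z'\|\quad\text{for all }n,z,z',w.$$
*With $a,b,d,e$ as in (4.4), assume*
$$e':=e+\frac{s_2}{q_2}<1,\qquad a+s_1+\frac{bd}{1-e'}<1.$$
*Then SGVLI (3.1) has exactly one solution. For every $x_0$, Iterative Algorithm 4.1 determines unique sequences, and they converge strongly to this solution.*

*Proof.* Given $x_n$, the mapping $y\mapsto g_2^{-1}J_{2,n}^yA_2(x_n,y)$ is an $e'$-contraction. So $y_n$, and then $x_{n+1}$, exist and are unique.

Define $P,Q$ as before, with $J_1^x,J_2^y$ in place of $J_1^{x^*},J_2^{y^*}$. By (3.2), the fixed points of $(P,Q)$ are the solutions of (3.1). Replacing $J_{1,n}^{x_n}$ by $J_{1,n}^x$ costs at most $s_1\|x_n-x\|$, and replacing $J_{2,n}^{y_n}$ by $J_{2,n}^y$ costs at most $s_2\|y_n-y\|$. Hence (2.2) and (4.3) give (2.4) with the constants $a+s_1,b,d,e'$, and Lemma 2.6 applies. □

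With $M_i^n=M_i$, Theorem 4.5 is an existence theorem whose hypotheses can be met in a non-zero space. For instance, take $m(z)=\frac14\cos z$, $s_1=\frac14$ and $s_2=0$ in Example 4.4.

In $L^p$ with $2\le p<\infty$, inequality (2.1) holds with $c=p-1$ (see [11,13]). This gives the following corollary.

**Corollary 4.6.** *Theorems 4.2 and 4.5 hold in $X=L^p(\mathbb R)$, $2\le p<\infty$, with $\kappa_1=\sqrt{1-2q_1+(p-1)\beta_1^2}$.*
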